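\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Signed Count of TAP Solutions and the Prefactor of the Bray--Moore Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the annealed count of the Thouless--Anderson--Palmer (TAP) solutions of the zero-field Sherrington--Kirkpatrick model, in which a solution of free energy $F$ has weight $e^{uF}$ times the sign of its Hessian determinant. Parisi and Rizzo argued that the prefactor of the Bray--Moore saddle point vanishes to all orders in $1/N$ for every $u$. We compute this prefactor at any non-supersymmetric saddle point that is a nondegenerate local maximum and satisfies Plefka's condition strictly. It is exponentially small for $u=0$. For $u\ne0$ it is asymptotic to $-uK/N$ with an explicit $K>0$, so the cancellation to all orders fails. For GOE couplings we also prove an exact formula, at every size and temperature, that writes the signed count as a paramagnetic term minus $u$ times a positive integral. This integral bounds the unsigned count of the nonzero solutions up to a power of $N$, and at low temperature we find its sharp asymptotics.
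\end{abstract}

\section{Introduction}

The annealed complexity of the Sherrington--Kirkpatrick (SK) model is the exponential growth rate of the mean number of solutions of the TAP equations \cite{TAP}. Bray and Moore (BM) computed it after removing the modulus from the Hessian determinant \cite{BM}. The resulting signed sum has a supersymmetry (SUSY), which their saddle point breaks. Kurchan \cite{K} deduced that, for the total sum, the prefactor of this saddle point vanishes to all orders in $1/N$.

Parisi and Rizzo \cite{PR} considered the sum with a weight $e^{uF}$, which selects the free energy. They showed that the leading term of the prefactor vanishes for every $u$, and thereby explained the zero eigenvalue found by Aspelmeier, Bray and Moore \cite{ABM}. Their main assertion is that all higher terms vanish as well. This would leave undetermined even the exponential order of the signed sum, and its relation to the true number of solutions.

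Later work has changed the quantity that is computed. Rizzo \cite{R} obtained a nonzero prefactor by adding a weight on the self-overlap, which breaks the SUSY explicitly. Kent-Dobias \cite{KD} keeps the modulus by enlarging the superspace, and describes the zero prefactor of the SK model as an apparently open problem. The rigorous results of Fan, Mei and Montanari \cite{FMM} and of Belius, Concetti and Genovese \cite{BCG} concern the determinant with the modulus, up to factors $e^{o(N)}$. Those of Boursier \cite{Bou} concern exponential rates for the generalized TAP functional.

Here we evaluate the signed sum $Z(u)$ itself. Section \ref{sec:setup} fixes the notation and shows why the all-orders argument does not extend to $u\neq0$: the SUSY transformation is no longer nilpotent.

In section \ref{sec:exact} we take couplings from the Gaussian orthogonal ensemble (GOE) and prove, for every $N\ge2$, every temperature and every real $u$, that
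\[
Z(u)=e^{uF(0)}-u\,W(u),
\]
where $W(u)$ is the integral of an explicit positive function. In section \ref{sec:modulus} we show, for the same couplings and again at every temperature, that the sum \emph{with} the modulus over the nonzero solutions is at most $CN^4W(u)$. Thus, for $u\ne0$ and after subtraction of the paramagnetic term, the signs cost at most a power of $N$. No saddle point ansatz enters these results.

In section \ref{sec:local} we compute the contribution of a BM saddle point that is \emph{regular}: it breaks the SUSY, is a nondegenerate local maximum, and satisfies Plefka's condition strictly. If $S$ is its exponent and $u\ne0$, the contribution is
\[
-\frac{uK}{N}\,e^{NS}\,(1+o(1)),\qquad K>0 .
\]
This holds for GOE couplings and also for the couplings without diagonal used in \cite{PR}. It confirms the vanishing of the leading term and determines the next one, which is not zero. For $u=0$ we obtain an exponentially small prefactor, a rigorous and stronger form of Kurchan's result. In section \ref{sec:low} we show that regular saddle points exist when $\beta u$ is fixed and the inverse temperature $\beta$ is large. For GOE couplings the point we construct gives the asymptotics of the whole of $W(u)$.

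Several ingredients come from earlier work. The one-parameter deformation of the TAP equations that we use was introduced in \cite{ABM} to follow a minimum to a neighbouring saddle. Computing a mean Euler characteristic with an auxiliary Morse function is a classical device \cite{AT}, used for disordered systems in \cite{KD2}. For spherical spin glasses the mean Euler characteristic of sublevel sets was found in \cite{AB}. The link between mean determinants and matchings goes back to Godsil and Gutman \cite{GG}, and our positivity proof is the induction of Heilmann and Lieb \cite{HL}.

\section{Signed Complexity and Supersymmetry}\label{sec:setup}

Let $N\ge2$ and $\beta>0$. The symmetric matrix $J$ has independent centred Gaussian entries for $i\le j$, of variance $1/N$ off the diagonal and $2(1-\varepsilon)/N$ on it. The case $\varepsilon=0$ is the GOE, as in \cite{FMM,BCG}. The case $\varepsilon=1$ is that of \cite{PR}.

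For $m\in(-1,1)^N$ put $y_i=\tanh^{-1}m_i$ and $w_i=1-m_i^2$. Brackets denote averages over the sites, and
\[
q=\av{m^2},\qquad p=\av{my},\qquad r=\av{y^2},\qquad \ell=\av{\log 2\cosh y}.
\]
The TAP free energy, multiplied by $\beta$, is
\[
F(m)=-\frac\beta2\,m\cdot Jm+N(p-\ell)-\frac{N\beta^2}{4}(1-q)^2 ,
\]
and $-\log2\le p-\ell\le0$. We write $F_0=F(0)$. Let $m^\alpha$ be the critical points of $F$, with values $F_\alpha$ and signs $\sigma_\alpha=\sgn\det\nabla^2F(m^\alpha)$. The signed sums are
\[
Z(u)=\E\sum_\alpha\sigma_\alpha e^{uF_\alpha},\qquad
\chi(E)=\sum_{\alpha:\,F_\alpha\le E}\sigma_\alpha .
\]
In Morse theory $\chi(E)$ is the Euler characteristic of $\{F\le E\}$, but we only use its definition as a sum.

\paragraph{The loss of nilpotency.} The integral representation of $Z(u)$ in \cite{PR} has bosonic variables $m_i,x_i$ and fermionic variables $\psi_i,\bar\psi_i$. It is invariant under the odd derivation
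\[
\mathsf Dm_i=\psi_i,\qquad \mathsf Dx_i=-u\psi_i,\qquad \mathsf D\bar\psi_i=-x_i,\qquad \mathsf D\psi_i=0 .
\]
The vanishing of the leading term uses only this invariance. The argument for the higher terms also uses $\mathsf D^2=0$. But $\mathsf D^2\bar\psi_i=u\psi_i$.

The effect is already visible for one variable. Take $F=N(v(m)+Jm)$, with $J$ Gaussian of variance $1/N$. The weighted signed density of critical points is proportional to $v''e^{Ns}$, where $s=-v'^2/2+u(v-mv')$. We have $s'=-v''\kappa$ with $\kappa=v'+um$, and a non-SUSY saddle point has $v''=0$, $\kappa\ne0$. Near such a point, an integration by parts replaces the prefactor $v''$ by $-(v''+u)/(N\kappa^2)$. Its value at the point is $-u/(N\kappa^2)$. These remarks are not used in the proofs.

\paragraph{The deformed equations.} For $b\in\R$ set
\[
c=\beta^2(1-q)+b,\qquad z=y+cm,\qquad D_i=w_i^{-1}+\beta^2(1-q),\qquad D=\diag(D_i),
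\]
and define
\begin{align*}
G(m,b)&=\nabla F+bm=z-\beta Jm,\\
H(m,b)&=\nabla^2F+b=D+b-\beta J-2\beta^2mm^T/N,\\
\Phi(m,b)&=F-\tfrac12m\cdot G=N\varphi-\tfrac12Nbq,\qquad
\varphi=\tfrac12p-\ell-\tfrac14\beta^2(1-q^2).
\end{align*}
The function $\Phi$ is deterministic and equals $F$ where $G=0$. The covariance of $Jm$ is
\[
\mathsf C_\varepsilon=q+mm^T/N-2\varepsilon\diag(m_i^2)/N .
\]
Where it is invertible, let $\rho(m,b)$ be the density of $G(m,b)$ at zero, and put
\[
P(m,b)=\rho(m,b)\,\E[\,m\cdot\adj(H)m\mid G=0\,],
\]
where $\adj$ is the adjugate. For $\varepsilon=0$ and $m\ne0$,
\begin{align}
\rho&=\frac{(2\pi\beta^2q)^{-N/2}}{\sqrt2}
\exp\Big[-\frac{|z|^2}{2\beta^2q}+\frac{(z\cdot m)^2}{4N\beta^2q^2}\Big]\nonumber\\
&=\frac{(2\pi\beta^2q)^{-N/2}}{\sqrt2}
\exp\Big[-\frac{Nr}{2\beta^2q}+\frac N{4\beta^2}\Big(\frac{p^2}{q^2}-\frac{2cp}q-c^2\Big)\Big].\label{rho}
\end{align}
If also $b\ge0$, then
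\begin{equation}\label{rhobound}
\rho\le(2\pi\beta^2q)^{-N/2}e^{-|z|^2/(4\beta^2q)},\qquad |z|^2\ge|y|^2+Nqc^2 .
\end{equation}
We shall combine this with $dm=\prod_iw_i\,dy$ and with
\begin{equation}\label{dyadic}
\int_{\R^N}q\,(2\pi\beta^2q)^{-N/2}e^{-|y|^2/(8\beta^2q)}\,dy\le2\cdot8^{N/2}.
\end{equation}
The last bound holds because the region $2^{-j-1}<q\le2^{-j}$ contributes at most $2^{-j}8^{N/2}$.

We use the Kac--Rice formula in its finite-dimensional form, which follows from Sard's theorem and the coarea formula (see \cite{AW} for the general theory). Let $\mathcal T(x)\in\R^n$ be smooth on an open subset of $\R^n$. Suppose that for each $x$ it is an affine surjective function of a finite-dimensional random vector with a continuous density. Then its zeros are almost surely nondegenerate, and
\[
\E\sum_{\mathcal T(x)=0}a(x)=\int p_{\mathcal T(x)}(0)\,
\E\big[a(x)\,|\det\mathcal T'(x)|\ \big|\ \mathcal T(x)=0\big]\,dx .
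\]
Here $p_{\mathcal T(x)}$ is the density of $\mathcal T(x)$, and $a$ is any random measurable weight that is nonnegative or for which the right side converges absolutely. For $\varepsilon=0$ this applies to $\nabla F$ on $m\ne0$. The solution $m=0$ is also almost surely nondegenerate.

\section{The Exact Formula}\label{sec:exact}

For $d\in\R^N$ and $I\subset\{1,\dots,N\}$ define the matching polynomial
\[
M_I(d)=\sum_{\mathfrak m}(-\beta^2/N)^{|\mathfrak m|}\prod_{i\in I\text{ not covered by }\mathfrak m}d_i ,
\]
where $\mathfrak m$ runs over the sets of disjoint pairs in $I$. We write $M$ for the full set, and $M_{-i}$ when only $i$ is removed.

Let $g$ be a standard Gaussian variable. For every complex symmetric matrix $Y$,
\begin{equation}\label{meandet}
\E\det(Y-\beta J)=\E\det\big(Y+{\rm i}\beta g/\sqrt N\big).
\end{equation}
Indeed, for $Y=\diag(d)$ both sides equal $M(d)$. For $\varepsilon=0$ the identity extends to real $Y$ by orthogonal invariance, and then to complex $Y$ because it is polynomial. The left side does not depend on $\varepsilon$, since the determinant is affine in each diagonal entry. Differentiation in $Y$ shows that (\ref{meandet}) also holds with $\adj$ in place of $\det$.

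\begin{lemma}\label{HL}
Suppose that $a_i>0$ and $d_i\ge a_i^{-1}+\beta^2\av a$ for all $i$. Then all $M_I(d)$ are positive, and $a_i^{-1}M_{I\setminus i}\le M_I\le d_iM_{I\setminus i}$ for $i\in I$.
\end{lemma}

\begin{proof}
We have $M_\emptyset=1$ and
\[
M_I=d_iM_{I\setminus i}-\frac{\beta^2}N\sum_{j\in I\setminus i}M_{I\setminus\{i,j\}} .
\]
By induction on $|I|$, the subtracted term lies between $0$ and $\beta^2\av aM_{I\setminus i}$.
\end{proof}

The Onsager term is exactly what this lemma requires, because $D_i=w_i^{-1}+\beta^2\av w$. Hence, for $b\ge0$,
\begin{equation}\label{Mbounds}
1\le M_I(D+b)\le\prod_{i=1}^N(D_i+b).
\end{equation}
Moreover $M_I(D+b)$ is nondecreasing in $b\geq 0$, since its derivative is $\sum_{i\in I}M_{I\setminus i}$.

\begin{theorem}\label{T1}
Let $\varepsilon=0$, $N\ge2$ and $\beta>0$. For $m\ne0$ and $b\ge0$,
\begin{equation}\label{Ppos}
P(m,b)=\rho(m,b)\sum_im_i^2M_{-i}(D+b)>0 .
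\end{equation}
For almost every $E$ we have $\E\chi(E)=\mathbf 1_{F_0\le E}+X(E)$, where
\[
X(E)=\int\frac{2b_E}{|m|^2}\,P(m,b_E)\,dm,\qquad b_E=\frac{2(N\varphi-E)_+}{|m|^2}.
\]
In particular $X\ge0$, and $X(E)>0$ for $E<N\sup\varphi$. For every real $u$,
\begin{equation}\label{exact}
Z(u)=e^{uF_0}-uW(u),
\end{equation}
where
\[
W(u)=\int e^{uE}X(E)\,dE=\int_0^\infty\!\!\int b\,e^{uΦ}P\,dm\,db\in(0,\infty).
\]
\end{theorem}

\begin{proof}
Let $Y_\perp$ be the compression of a matrix $Y$ to $m^\perp$. Then $m\cdot\adj(Y)m=|m|^2\det Y_\perp$. We have $H_\perp=(D+b-\beta J)_\perp$, and $J_\perp$ is independent of $Jm$. So the conditioning can be dropped, and (\ref{meandet}) and (\ref{Mbounds}) give (\ref{Ppos}).

Now fix $J$ and $E\ne F_0$. On $(-1,1)^N\times\R$ consider the continuous map
\[
\mathcal T_E(m,b)=\big(G(m,b),\ \min\{b,F(m)-E\}\big).
\]
Every zero has $b\ge0$, and a zero with $m=0$ has $b=0$. A zero with $m\ne0$ satisfies $y+cm=\beta Jm$, so that $b\le\beta\|J\|$ and $|y|\le\beta\|J\|\sqrt N$. All zeros therefore lie in a compact set independent of $E$. The Brouwer degree of $\mathcal T_E$ is thus constant on each side of $F_0$.

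For $E>\sup F$ there are no zeros. For very negative $E$ the map equals $(G,b)$ near the compact set, and its degree is $\sum_\alpha\sigma_\alpha$. This sum is $1$, as one sees by scaling $J$ to zero, which leaves only the minimum $m=0$. Hence the degree is $\mathbf 1_{E<F_0}$.

For almost every $(J,E)$ the zeros are nondegenerate and of two kinds. The first kind consists of the points $(m^\alpha,0)$ with $F_\alpha>E$. They contribute $1-\chi(E)$ to the degree. The second kind has $m\neq0$, $b>0$, $G=0$ and $F=E$. There $\nabla F=-bm$, and the Jacobian is
\[
\det\begin{pmatrix}H&m\\-bm^T&0\end{pmatrix}=b\,m\cdot\adj(H)m .
\]
Consequently
\begin{equation}\label{degree}
\chi(E)-\mathbf 1_{F_0\le E}=\sum_{G=0,\ F=E,\ b>0}\sgn\big(m\cdot\adj(H)m\big).
\end{equation}

Give $E$ a continuous compactly supported density $\Psi$, independently of $J$. For $m\ne0$ the vector $(G,F-E)$ is an affine surjective function of $(J,E)$, and its density at zero is $\rho\,\Psi(\Phi)$. This justifies the nondegeneracy used above. By the Kac--Rice formula, the mean of (\ref{degree}) is
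\[
\int_0^\infty\!\!\int b\,\Psi(\Phi)P\,dm\,db .
\]
The count without signs has finite mean, even with $e^{uE}$ in place of $\Psi$. To see this, note that
\[
\E|m\cdot\adj(D+b-\beta J)m|\le C_{N,\beta}\,q\prod_i(D_i+b),\qquad |\Phi|\le C_{N,\beta}(1+|y|+b).
\]
Since $w_i(D_i+b)\le1+c$, convergence follows from (\ref{rhobound}) and (\ref{dyadic}).

The change of variable from $b$ to $E=\Phi$ now gives the formula for $X$. Finally, integration by parts gives
\[
\sum_\alpha\sigma_\alpha e^{uF_\alpha}-e^{uF_0}=-u\int e^{uE}\big(\chi(E)-\mathbf 1_{F_0\le E}\big)\,dE ,
\]
and the mean of this identity is (\ref{exact}).
\end{proof}

\section{The Modulus of the Determinant}\label{sec:modulus}

Let $\cN(\mathcal E)$ be the mean number of nonzero TAP solutions with $F_\alpha\in\mathcal E$. Let $Z_{\rm abs}(u)=\int e^{uE}\cN(dE)$ be the corresponding sum with the modulus.

\begin{theorem}\label{T2}
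Let $\varepsilon=0$ and $\beta,L>0$. There is $C=C(\beta,L)$ such that the following hold for all $N\ge2$.
\begin{enumerate}
\item[(a)] For $|u|\le L$ we have $Z_{\rm abs}(u)\le CN^4W(u)$, and
\[
\frac{|u|}{CN^4}\,Z_{\rm abs}(u)\le|Z(u)-e^{uF_0}|\le Z_{\rm abs}(u)+2e^{uF_0}.
\]
\item[(b)] For every $E$,
\[
\cN([E,E+1])\le CN^4\int_{E-1}^{E+1}X(E')\,dE'+e^{-LN}.
\]
For almost every $E$ we have $X(E)\le\cN((-\infty,E])$, and also $X(E)\le\cN((E,\infty))$ if $E>F_0$.
\item[(c)] $\cN(\R)/(CN^5)\le\operatorname{ess\,sup}X\le\cN(\R)$.
\end{enumerate}
\end{theorem}

By (c), the total annealed complexity can be read from the signed count at every temperature. The proof rests on a second moment bound that needs no spectral gap.

\begin{lemma}\label{second}
For $\varepsilon=0$ and every $m$, $\ \E\det(D-\beta J)^2\le(N+1)^2M(D)^2$.
\end{lemma}

\begin{proof}
Expand $\det(D-\beta J)$ in Wick monomials of the independent entries of $\beta J$. The coefficients are those of the ordinary monomials in the symmetric matrix $Y$ of
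\[
\E\det(D-Y-\beta J)=\sum_I\det(-Y_{I\times I})\,M_{I^c}(D),
\]
where we used (\ref{meandet}). Different sets $I$ give different monomials.

A monomial of $\det Y_{I\times I}$ corresponds to a permutation of $I$, up to reversal of its cycles. Suppose there are $n_1$ fixed points, $n_2$ transpositions and $n_3$ longer cycles. Then the class contains $2^{n_3}$ permutations, the coefficient is $\pm2^{n_3}$, and the Wick monomial has squared norm $2^{n_1+n_2}(\beta^2/N)^{|I|}$. The sum of $2^{n_1+n_2+n_3}$ over all permutations of $k$ objects is $(k+1)!$. By orthogonality,
\[
\E\det(D-\beta J)^2=\sum_I(|I|+1)!\,(\beta^2/N)^{|I|}M_{I^c}(D)^2 .
\]

The function $x\mapsto\av{(D-\beta^2x)^{-1}}$ on $[0,1-q]$ is positive at $0$ and fixes $1-q$. At its smallest fixed point $x_0$ its derivative is at most $1$. So $a_i=(D_i-\beta^2x_0)^{-1}$ satisfies $D_i=a_i^{-1}+\beta^2\av a$ and $\beta^2\av{a^2}\le1$. Lemma \ref{HL} gives $M_{I^c}\le M\prod_{i\in I}a_i$. Since $\sum_{|I|=k}\prod_{i\in I}a_i^2\le(N\av{a^2})^k/k!$, the second moment is at most $M^2\sum_{k=0}^N(k+1)$.
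\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $n(m)=\rho\,\E[\,|\det H|\mid G=0]$, at $b=0$, be the density of the nonzero solutions. Put $e=m/|m|$ and $R=|y|/|m|\ge1$. We first show that
\begin{equation}\label{key}
n(m)\le CN^4e^{CR}\int_0^{1/N}b\,P(m,b)\,db .
\end{equation}

For $\xi\in\R^N$ let $Q(\xi)=\det(D-Y)$, where $Y$ is the symmetric matrix with $Y_\perp=\beta J_\perp$ and $Ye=\xi$. This is a polynomial in $\xi$ of degree at most two, and $Q(\beta Je)=\det(D-\beta J)$. The vector $\beta Je$ is independent of $J_\perp$ and has covariance at least $\beta^2/N$.

Expand $Q$ in the orthonormal Hermite polynomials of this vector. At a point with standardized coordinates $\hat\xi$, the squares of those of degree at most two add up to $1+N/2+|\hat\xi|^4/2$. Also $|\hat\xi|^2\le N|\xi|^2/\beta^2$. The Cauchy--Schwarz inequality and Lemma \ref{second} therefore give, for deterministic $\xi$,
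\begin{equation}\label{Qbound}
\E|Q(\xi)|\le CN^2(1+|\xi|^2)M(D).
\end{equation}
Given $G=0$, the determinant of $H$ has the law of $Q(\xi_1)$, where
\[
\xi_1=\big(y+\beta^2(1+q)m\big)/|m|,\qquad |\xi_1|\le R+2\beta^2 .
\]
For $|m|\le1/2$ we can gain a factor $|m|^2$. In this range $|De|\le C$ and $|\xi_1-De|\le C|m|^2$, and always $Q(De)=0$. A quadratic polynomial $k$ of one variable with $k(0)=0$ obeys $|k(x)|\le(|x|+x^2)(|k(1)|+|k(-1)|)$. Apply this on the line through $De$ and $\xi_1$, and use (\ref{Qbound}) at unit distance from $De$. Together with (\ref{Qbound}) for $|m|>1/2$, this gives for all $m\ne0$
\begin{equation}\label{nbound}
n(m)\le CN^2R^2|m|^2\rho(m,0)M(D).
\end{equation}

Next, $M_{-i}\ge M/D_i$ and $D_i\le(1+\beta^2)e^{2|y_i|}$. Since $\sum_ie_i^2|y_i|\le R$, Jensen's inequality yields
\[
\sum_im_i^2M_{-i}(D)\ge(1+\beta^2)^{-1}e^{-2R}|m|^2M(D).
\]
Thus $n(m)\le CN^2e^{CR}P(m,0)$. For $0\le b\le1/N$ we have $P(m,b)\ge e^{-CR}P(m,0)$, by (\ref{rho}), the bound $p/q\le R$ and the monotonicity of $M_{-i}$. This proves (\ref{key}).

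Large values of $R$ are negligible. We have $|\varphi|\le CR$ and $|y|^2/q=NR^2$. So (\ref{nbound}), (\ref{Mbounds}), (\ref{rhobound}) and (\ref{dyadic}) give, for $|u|\le L$,
\begin{equation}\label{tail}
\int_{R>R_0}e^{uN\varphi}n(m)\,dm\le C^Ne^{-NR_0^2/(16\beta^2)} .
\end{equation}
On the other hand, by (\ref{rho}) and (\ref{Mbounds}), the box $m\in[\frac14,\frac12]^N$, $b\in[0,1]$ contributes at least $e^{-C_0N}$ to $W(u)$, for some $C_0(\beta,L)$. Fix $R_0$ so that (\ref{tail}) is at most $e^{-N\max(L,C_0)}$.

On $R\le R_0$ we integrate (\ref{key}), noting that $N\varphi-\frac12\le\Phi\le N\varphi$ for $0\le b\le1/N$. This gives $Z_{\rm abs}\le CN^4W$, and hence the lower bound in (a). It also gives the first inequality of (b). The lower bound in (c) follows in the same way with $u=0$, because $|\Phi|\le CN$ both on this region and on the box.

The remaining bounds follow from $|\sigma_\alpha|=1$. In particular, the contribution of $m=0$ to $\chi(E)$ is at most $\mathbf 1_{F_0\le E}$, and $\chi(E)-1=-\sum_{F_\alpha>E}\sigma_\alpha$.
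\end{proof}

\section{The Size of the Prefactor (I)}\label{sec:local}

In this section $\varepsilon$ may be $0$ or $1$. We describe a configuration by $t=\av T\in\R^5$, where
\[
T(y)=(m^2,\ my,\ y^2,\ \log2\cosh y,\ w^2).
\]
The quantities $q,p,r,\varphi$ are functions of $t$, and so are
\begin{gather*}
\Delta=\frac12\Big(\frac pq-\beta^2(1-q)\Big),\qquad
\kappa=\frac\Delta{\beta^2}+\frac{uq}2,\qquad x_P=1-\beta^2\av{w^2},\\
U=-\frac12\log(2\pi\beta^2q)-\frac r{2\beta^2q}+\frac{\Delta^2}{\beta^2}+u\varphi .
\end{gather*}
A \emph{BM point} is a vector $t^*$, with $q^*>0$, that equals the mean of $T$ under the probability measure
\[
\mu(dy)\propto e^{\nabla U(t^*)\cdot T(y)}dy .
\]
This is the saddle point of \cite{BM}, with their parameter $B$ equal to zero. Put
\[
f=\varphi(t^*),\qquad S=U(t^*)-\nabla U(t^*)\cdot t^*+\log\int e^{\nabla U(t^*)\cdot T}dy .
\]
Then $S-uf$ is the BM expression for the complexity at $F/N=f$. Let $\Gamma$ be the covariance of $T$ under $\mu$. It is invertible, because $1$ and the components of $T$ are linearly independent.

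We call a BM point \emph{regular} if, at $t^*$,
\[
x_P>0,\qquad \kappa\ne0,\qquad\text{all eigenvalues of }\Gamma\nabla^2U\text{ are less than }1 .
\]
The first condition is that of Plefka \cite{Pl}. The second says that the SUSY Ward identity $\Delta=-\beta^2uq/2$ of \cite{CGPM} fails. The third says that the point is a nondegenerate local maximum. At a regular point define
\begin{align*}
K&=\frac{\av{m^2w}_\mu\;e^{\varepsilon\Omega}}{\kappa^2\sqrt{2x_P\det(1-\Gamma\nabla^2U)}}>0,\\
\Omega&=1-\frac{\av{m^2(y-\Delta m)^2}_\mu}{\beta^2q^2}+\frac{2\av{mw(y-\Delta m)}_\mu}{q},
\end{align*}
where $\av\cdot_\mu$ is the mean under $\mu$. Let $\mathcal Y$ be a centred Gaussian variable of variance $\nabla\varphi\cdot(\Gamma^{-1}-\nabla^2U)^{-1}\nabla\varphi$. We isolate the contribution of the point by a smooth cutoff in $t$.

\begin{theorem}\label{T3}
Let $\varepsilon\in\{0,1\}$, $\beta>0$, $u\in\R$, and let $t^*$ be a regular BM point. It has a neighbourhood $\mathcal V$ with the following property. Let $\theta$ be smooth, compactly supported in $\mathcal V$ and equal to $1$ near $t^*$. Let $\omega\in C^1(\R)$, with $\omega$ and $\omega'$ bounded. Then, as $N\to\infty$,
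\begin{multline*}
\E\sum_\alpha\sigma_\alpha\,\theta(t(m^\alpha))\,e^{uF_\alpha}\,
\omega\Big(\frac{F_\alpha-Nf}{\sqrt N}\Big)\\
=-\frac KN\,e^{NS}\Big[u\big(\E\omega(\mathcal Y)+o(1)\big)
+\frac{\E\omega'(\mathcal Y)+o(1)}{\sqrt N}\Big].
\end{multline*}
In particular, for $\omega=1$ and $u\ne0$ the prefactor of $e^{NS}$ is asymptotic to $-uK/N$. For $\omega=1$ and $u=0$ it is exponentially small in $N$.
\end{theorem}

The function $\omega$ resolves the free energy per spin on the scale $N^{-1/2}$. The theorem thus also excludes a cancellation to all orders in windows of this size.

\begin{proof}
Take $\mathcal V$ bounded and so small that on it $q\ge q^*/2$, $x_P\ge x_P^*/2$ and $\kappa/\kappa^*\ge1/2$. For large $N$ the matrices $\mathsf C_\varepsilon$ are then uniformly positive definite. Since $r$ is bounded, $|y|\le C\sqrt N$. So $\theta$, as a function of $m$, has compact support in the open cube, and $|\nabla_m\theta|\le e^{C\sqrt N}$.

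\emph{Step 1: a Ward identity.} Put
\[
A=\rho\,\E[\det H\mid G=0],\qquad V=\rho\,\E[\adj(H)m\mid G=0].
\]
The vector field $\mathbf v=(-\adj(H)m,\det H)$ on the $(m,b)$ space consists of the signed maximal minors of the Jacobian of $G$. It annihilates $G$, and it is divergence free by Piola's identity. Hence $k(G)\mathbf v$ is divergence free for every smooth $k$. Average over $J$, and let $k$ tend to the Dirac mass at zero. This gives the first of the identities
\[
\partial_bA=\operatorname{div}_mV,\qquad A\,\partial_b\Phi-V\cdot\nabla_m\Phi=bP .
\]
The second holds because, where $G=0$, the derivative of $\Phi$ along $\mathbf v$ equals that of $F$, which is $b\,m\cdot\adj(H)m$.

Let $\Psi(E)=e^{uE}\omega((E-Nf)/\sqrt N)$. By the Kac--Rice formula, the quantity to be computed is $\int\theta\Psi(\Phi)A\,dm$ at $b=0$. Let $\eta(b)\in[0,1]$ be smooth, equal to $1$ near $0$, and supported in $|b|<\min(1,|\kappa^*|/4)$. The divergence theorem on the half-space $b\kappa^*>0$ gives
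\begin{multline}\label{ward}
\int\theta\Psi(\Phi)A\big|_{b=0}\,dm=-\iint_{b\kappa^*>0}\theta\eta\,\Psi'(\Phi)\,|b|P\,dm\,db\\
-\sgn(\kappa^*)\iint_{b\kappa^*>0}\Psi(\Phi)\big(\theta\eta'A-\eta V\cdot\nabla_m\theta\big)\,dm\,db .
\end{multline}

\emph{Step 2: the conditional averages.} The covariance of $J$ with $x\cdot Jm$ is the matrix
\[
\mathsf L(x)=\big(xm^T+mx^T-2\varepsilon\diag(x_im_i)\big)/N .
\]
Let $\xi$ be an independent centred Gaussian vector of covariance $\mathsf C_\varepsilon^{-1}$, and put $x=\mathsf C_\varepsilon^{-1}z+{\rm i}\beta\xi$. The matrix $\beta J+\mathsf L(x)$ has the same mean and bilinear covariance as $\beta J$ conditioned on $G=0$. By Wick's theorem, the two give the same mean to every polynomial.

We then use (\ref{meandet}) to replace $-\beta J$ by ${\rm i}\beta g/\sqrt N$, and shift the contour of $g$ by ${\rm i}\sqrt N\beta(1-q)$. In $A$, $V$ and $P$ this produces the factor
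\[
\exp\big[N\beta^2(1-q)^2/2-{\rm i}\sqrt N\beta(1-q)g\big],
\]
and replaces $H$ by $\diag((1+\zeta_i)/w_i)-\Xi$, where
\[
\zeta_i=w_i\Big(b+\frac{{\rm i}\beta g}{\sqrt N}+\frac{2\varepsilon x_im_i}N\Big),\qquad
\Xi=\frac{xm^T+mx^T+2\beta^2mm^T}N .
\]
The matrix $\Xi$ has rank at most two, and $\Xi_\perp=0$. With (\ref{rho}) we obtain the exact expression
\begin{multline}\label{Pexact}
e^{u\Phi}P\,dm=\frac j{\sqrt2}\,e^{N[U-b\kappa-b(1-q)-b^2/(4\beta^2)]}\\
\times\E\Big[e^{-{\rm i}\sqrt N\beta(1-q)g}\sum_im_i^2w_i\prod_{l\ne i}(1+\zeta_l)\Big]dy .
\end{multline}
Here $j$ is the ratio of $\rho$ to its value for $\varepsilon=0$. Expanding the determinant and the inverse of $\mathsf C_\varepsilon$ about $\mathsf C_0$ gives
\[
\log j=\varepsilon\Big(1-\frac{\av{m^2(\mathsf C_0^{-1}z)^2}}{\beta^2}\Big)+O(N^{-1}),\qquad
\mathsf C_0^{-1}z=\frac{y-\Delta m+bm/2}q .
\]
In particular $j$ is bounded for $t\in\mathcal V$ and $|b|\le1$.

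Now use $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$ and $|\operatorname{Re}x|\le C\sqrt N$. A product of the factors $1+\zeta_l$, with at most three omitted, has modulus at most
\begin{equation}\label{dom}
C\exp\Big[Nb(1-q)+Nb^2+\Big(1-\frac{x_P^*}4\Big)\frac{g^2}2+\frac{C|\xi|^2}{N^2}\Big].
\end{equation}
The factor depending on $(g,\xi)$ is bounded in $L^a$ for some $a>1$, uniformly in large $N$. Expansion in minors of $\Xi$ writes the integrands of $A$ and $V$ as sums of polynomially many such products. Their coefficients are polynomials of bounded degree in $x$. Therefore, on the support of $\theta\eta$ in the half-space $b\kappa^*>0$,
\begin{equation}\label{AVP}
\begin{split}
e^{u\Phi}|P|\,dm&\le CN\,e^{N[U-|b\kappa^*|/4]}\,dy,\\
e^{u\Phi}(|A|+|V|)\,dm&\le N^C\,e^{N[U-|b\kappa^*|/4]}\,dy .
\end{split}
\end{equation}

Next let $b=v/N$ with $v$ fixed. Consider a sequence of configurations along which $t$, $\av{m^2y^2}$ and $\av{m^3y}$ converge to their $\mu$-means. In probability we have $\max_l|\zeta_l|\to0$, $\sum_l|\zeta_l|^2=O(1)$, and
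\begin{align*}
\sum_l\zeta_l-{\rm i}\sqrt N\beta(1-q)g&\to v(1-q)+2\varepsilon\av{mw(y-\Delta m)}_\mu/q,\\
\sum_l\zeta_l^2&\to-(1-x_P)g^2 ,
\end{align*}
with the right sides evaluated at $t^*$. By (\ref{dom}) we may take the limit inside the expectation in (\ref{Pexact}). Since $\E e^{(1-x_P)g^2/2}=x_P^{-1/2}$, we get
\begin{equation}\label{Plimit}
e^{u\Phi}P\,dm=N\Big(\frac{\av{m^2w}_\mu\,e^{\varepsilon\Omega}}{\sqrt{2x_P^*}}\,e^{-v\kappa^*}+o(1)\Big)e^{NU}dy .
\end{equation}

\emph{Step 3: Laplace's method.} Let $\cR(t)=U(t)-U(t^*)-\nabla U(t^*)\cdot(t-t^*)$. Then
\begin{equation}\label{tilt}
e^{NU}dy=e^{NS}e^{N\cR(t)}\mu^{\otimes N}(dy).
\end{equation}
Use the norm $\|t\|^2=t\cdot\Gamma^{-1}t$. By regularity, after shrinking $\mathcal V$ we have $\cR\le\lambda\|t-t^*\|^2/2$ on it, for some $\lambda\in(0,1)$. Fix $\lambda'\in(\lambda,1)$. Chernoff's bound in a fine finite net of directions gives
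\[
\mu^{\otimes N}(\|t-t^*\|\ge x)\le Ce^{-\lambda'Nx^2/2}\qquad(0\le x\le x_0)
\]
for some $x_0>0$. Take $\mathcal V$ inside the ball of radius $x_0$. Then $\mathbf 1_{\mathcal V}e^{N\cR}$ is bounded in $L^a(\mu^{\otimes N})$ for some $a>1$. By H\"older's inequality, its integral outside any neighbourhood of $t^*$ is exponentially small.

The function $\eta'$ vanishes near $0$, and $\nabla\theta$ vanishes near $t^*$. So (\ref{AVP}) shows that the second integral on the right of (\ref{ward}) is exponentially small relative to $e^{NS}$. For $u=0$ and $\omega=1$ there is no other term, which proves the last assertion.

In the first integral put $b=v/N$. Under $\mu^{\otimes N}$ the vector $\sqrt N(t-t^*)$ converges to a Gaussian vector of covariance $\Gamma$. The weight $e^{N\cR}$ changes the limiting covariance to $(\Gamma^{-1}-\nabla^2U)^{-1}$ and contributes the mass $\det(1-\Gamma\nabla^2U)^{-1/2}$. The law of large numbers allows us to use (\ref{Plimit}), and (\ref{AVP}) provides domination in $v$. Since $\int_0^\infty ve^{-v|\kappa^*|}dv=(\kappa^*)^{-2}$, every bounded continuous $\omega$ satisfies
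\begin{equation}\label{main}
\iint_{b\kappa^*>0}\theta\eta\,|b|e^{u\Phi}P\;\omega\Big(\frac{\Phi-Nf}{\sqrt N}\Big)dm\,db
=\frac KNe^{NS}\big(\E\omega(\mathcal Y)+o(1)\big).
\end{equation}
As $\Psi'=e^{uE}(u\omega+N^{-1/2}\omega')$, the theorem follows.
\end{proof}

\section{The Size of the Prefactor (II)}\label{sec:low}

We now verify the hypotheses of Theorem \ref{T3} at low temperature and, for the GOE, remove the cutoff.

For $a\in\R$ let $\nu_a(dx)\propto e^{-x^2/2+a|x|}dx$ be a probability measure, and let $h(a)$ be the mean of $|x|$. The law of $|x|$ is that of a unit Gaussian of mean $a$, conditioned to be positive. Hence $h(a)>\max(a,0)$, and $h'(a)=\operatorname{Var}|x|\in(0,1)$. For each real $s$ there is therefore exactly one $a$ with $s=h(a)-2a$.

\begin{theorem}\label{T4}
Fix $s\in\R$, and let $a$ be as above. There is $\beta_0(s)$ such that for $\beta\ge\beta_0(s)$ and $u=s/\beta$ a regular BM point exists. It satisfies $f/\beta\to-h(a)/2$ as $\beta\to\infty$. If $\varepsilon=0$, then for each such $\beta$, as $N\to\infty$,
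\[
W(u)=\frac KNe^{NS}(1+o(1)),\qquad Z(u)=e^{uF_0}-\frac{uK}Ne^{NS}(1+o(1)).
\]
\end{theorem}

As $s$ varies, the limiting energies $-h(a)/2$ cover the whole negative axis.

\begin{proof}
Write $h=h(a)$ and $k=h-a=(h+s)/2>0$. In this proof the constants $C$ do not depend on $\beta$. The symbol $o_\beta(1)$ denotes a quantity that tends to zero as $\beta\to\infty$, uniformly in $N$.

\emph{Step 1: existence.} Use the variables $\tau=(\beta(1-q),\,p/\beta,\,r/\beta^2)$. Then $U=-\frac12\log(2\pi\beta^2)-s\ell/\beta+U_\beta(\tau)$, where $q=1-\tau_1/\beta$ and
\[
U_\beta=-\frac12\log q-\frac{\tau_3}{2q}+\frac14\Big(\frac{\tau_2}q-\tau_1\Big)^2
+\frac{s\tau_2}2-\frac{s\tau_1(1+q)}4 .
\]
As $\beta\to\infty$, this converges locally with all derivatives to
\[
U_\infty=-\frac{\tau_3}2+\frac{(\tau_2-\tau_1)^2}4+\frac{s(\tau_2-\tau_1)}2 .
\]
With $y=\beta x$, define
\[
\Lambda_\beta(\lambda)=\log\int\exp\Big(\lambda_1\beta w+\lambda_2xm+\lambda_3x^2-\frac s\beta\log2\cosh\beta x\Big)dx .
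\]
A fixed point of $\nabla\Lambda_\beta\circ\nabla U_\beta$ gives a BM point, whose last two coordinates are defined as $\mu$-means.

For complex $\lambda$ near $(-k,k,-\frac12)$, dominated convergence gives
\[
\Lambda_\beta(\lambda)\to\Lambda_\infty(\lambda)=\log\int e^{(\lambda_2-s)|x|+\lambda_3x^2}dx .
\]
By Vitali's theorem all derivatives converge locally uniformly. The limiting map has the fixed point $\tau^0=(0,h,\int x^2d\nu_a)$, where $\nabla U_\infty=(-k,k,-\frac12)$. Its Jacobian there has eigenvalues $h'(a)/2,0,0$.

By the inverse function theorem, for large $\beta$ there is a fixed point $\tau^*=\tau^0+o_\beta(1)$, at which the Jacobian has eigenvalues less than $1$. Its nonzero eigenvalues are those of $\Gamma\nabla^2U$. We also obtain $\beta\kappa^*\to k$, $f/\beta\to-h/2$ and
\[
S\to S_\infty=-h^2/4+\log\E e^{a|g|}.
\]
Finally, for $n=1,2$,
\begin{equation}\label{deplete}
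\mu(dy)\le\frac C\beta\,e^{-\beta kw/2}dy,\qquad \int w^ne^{-\beta kw/4}dy\le C\beta^{-n}.
\end{equation}
The first bound follows from the form of $\mu$, and the second from $w\,dy=dm$. They give $\tau_1^*=O(1/\beta)$ and $x_P^*=1-O(1/\beta)$. So the point is regular.

From now on $\varepsilon=0$. Choose $\theta$ with values in $[0,1]$, and $\eta$ as in the previous proof. By (\ref{main}) it suffices to show that the integral of the nonnegative function $(1-\theta\eta)\,b\,e^{u\Phi}P$ over $b>0$ is \emph{negligible}, that is, exponentially small in $N$ relative to $e^{NS}$. A small constant $\delta>0$, independent of $\beta$, will be fixed in Step 3.

\emph{Step 2: reduction to a neighbourhood of $\tau^0$.} Replace the variable $b$ by $\gamma=c/\beta\ge\tau_1$. We use
\[
\Phi/N=p-\ell-\tau_1^2/4-\av{zm}/2,\qquad P\le Nq\,\rho\prod_i(w_i^{-1}+c).
\]
Put $R'=|z|/(\beta|m|)\ge\gamma$. For large $\beta$ we have $|u\Phi|\le N(C+R'^2/32)$, while the exponent in (\ref{rhobound}) is $-NR'^2/4$. By (\ref{dyadic}), the region $\gamma>\beta^{1/4}$ contributes at most
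\[
C^N\beta^2\int_{\beta^{1/4}}^\infty\gamma\,(1+\beta\gamma)^Ne^{-3N\gamma^2/32}\,d\gamma .
\]
This is negligible for large $\beta$.

Now let $\gamma\le\beta^{1/4}$, so that $1-q\le\beta^{-3/4}$. At fixed $\gamma$, change variables from $m$ to $\hat z=z/\beta=y/\beta+\gamma m$. The Jacobian absorbs $\prod_i(w_i^{-1}+c)$. With $v=\av{|\hat z|}$ we have
\[
0\le v-\av{\hat zm}\le\beta^{-1}+\gamma(1-q)=o_\beta(1).
\]
Hence (\ref{rho}) gives
\begin{align*}
e^{u\Phi}P\,dm&\le N\,e^{N[(1+o_\beta(1))v^2/4-sv/2+o_\beta(1)]}\,(2\pi)^{-N/2}e^{-|\hat z|^2/2}\,d\hat z\\
&\le N\,e^{N[S+o_\beta(1)+\frac3{10}(v-h)^2]}\,\nu_a^{\otimes N}(d\hat z).
\end{align*}
Because $h'<1$ everywhere, $\sqrt N(v-h)$ is sub-Gaussian with variance parameter $1$ under $\nu_a^{\otimes N}$. So $e^{3N(v-h)^2/10}$ is bounded in $L^{3/2}$.

The following conditions all hold outside an event of $\nu_a^{\otimes N}$-probability $O(e^{-c_\delta N})$, where $c_\delta>0$ does not depend on $\beta$:
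\[
|v-h|\le\delta,\qquad|\av{\hat z^2}-\tau_3^0|\le\delta,\qquad
\av{\mathbf 1_{|\hat z|\le\delta}}\ge\tfrac12\nu_a([-\delta,\delta]).
\]
By H\"older's inequality, the exceptional event is negligible for large $\beta$.

Suppose the conditions hold and $\gamma>2\delta$. Every site with $|\hat z_i|\le\delta$ then has $|m_i|\le1/2$. For large $\beta$ this contradicts $1-q\le\beta^{-3/4}$. So $\gamma\le2\delta$, and consequently $|\tau-\tau^0|\le C\delta$. It remains to treat this last region.

\emph{Step 3: the neighbourhood of $\tau^0$.} Here $\kappa\ge k/(2\beta)$, if $\delta$ is small and $\beta$ is large. We have two bounds:
\begin{equation}\label{two}
e^{u\Phi}P\,dm\le N\,e^{N[U-b\kappa]}\,dy\times
\begin{cases}e^{N\tau_1^2/2}&\text{always},\\ 1&\text{if }x_P\ge1/2.\end{cases}
\end{equation}
The first follows from (\ref{rho}), (\ref{Mbounds}) and $\prod_i(1+cw_i)\le e^{Nc(1-q)}$. The second follows from (\ref{Pexact}), since for $b\ge0$ we have $|1+\zeta_l|\le\exp(w_lb+\beta^2w_l^2g^2/(2N))$.

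Let $\cI(t)$ be the Cram\'er rate function of $T$ under $\mu$, and put $d=\tau-\tau^*$. We claim that in the present region
\begin{equation}\label{coercive}
\cR+d_1^2\le\tfrac56\,\cI .
\end{equation}
Let $\mathsf Q=\diag(5,\frac34,\delta_0)$. The first row of $\nabla^2\Lambda_\infty$ vanishes, and $h'(a)<1$. So we can fix $\delta_0>0$ such that $\operatorname{tr}(\mathsf Q\nabla^2\Lambda_\beta)\le\frac45$ on a fixed neighbourhood of $(-k,k,-\frac12)$, for all large $\beta$. Test the Legendre transform defining $\cI$ with the vector $\mathsf Qd$. If $\delta$ is small, this gives
\[
\cI\ge d\cdot\mathsf Qd-\tfrac25\,d\cdot\mathsf Qd=\tfrac35\,d\cdot\mathsf Qd .
\]
On the other hand $\cR=(d_2-d_1)^2/4+o_\beta(1)|d|^2$. Therefore
\[
\cR+d_1^2\le2d_1^2+\tfrac13d_2^2+o_\beta(1)|d|^2\le\tfrac12\,d\cdot\mathsf Qd ,
\]
which proves (\ref{coercive}).

We combine (\ref{tilt}) and (\ref{two}) with the Cram\'er--Varadhan upper bound \cite{DZ}. It states that, for a bounded continuous function $\phi$ on a closed set of values of $t$, the integral of $e^{N\phi}$ over that set under $\mu^{\otimes N}$ has exponential rate at most $\sup(\phi-\cI)$.

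On $\{x_P\le1/2\}$ we have $\av{w^2}\ge1/(2\beta^2)$. So (\ref{deplete}) gives
\[
\cI\ge\frac k{8\beta}-\log\int e^{\beta kw^2/4}d\mu\ge\frac k{8\beta}-\frac C{\beta^2}.
\]
Also $\tau_1^2/2\le d_1^2+C/\beta^2$. By (\ref{coercive}), this set contributes with rate at most $S-k/(48\beta)+C/\beta^2$. It is negligible for large $\beta$.

On $\{x_P\ge1/2\}$ we use the second bound in (\ref{two}), together with $\cR-\cI\le-\cI/6$. Where $\theta\ne1$, the vector $t$ is bounded away from $t^*$, so $\cI$ is bounded away from zero. Where $\eta\ne1$, the factor $e^{-Nb\kappa}$ is exponentially small. Both parts are negligible.

This proves the formula for $W$. The formula for $Z$ follows from (\ref{exact}).
\end{proof}

\section{Conclusions}

At a regular BM point with $u\ne0$, SUSY breaking reduces the signed sum by exactly one power of $N$. The vanishing of the leading term found in \cite{PR} stands, and with it the argument given there for the zero eigenvalue. The vanishing to all orders holds only at $u=0$. The sign of the surviving term agrees with the picture of \cite{ABM}, in which minima and saddles come in pairs: the minimum lies lower than its partner, so a weight $e^{uF}$ spoils their cancellation.

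For GOE couplings, Theorems \ref{T1} and \ref{T2} reconcile the signed computation with the Morse theorem at every temperature. Apart from a unit mass at $F_0$, the mean signed density of solutions is the distributional derivative of the nonnegative function $X$. Its total integral is therefore trivial. Yet the height of $X$ is the mean number of nonzero solutions, up to a power of $N$.

Some questions remain open. We have proved the existence and dominance of a regular BM point only at low temperature. The statements without a cutoff use the diagonal of the GOE, and we do not expect the power $N^4$ in Theorem \ref{T2} to be optimal. Finally, all our results are annealed, and we do not know how $\chi(E)$ behaves in a typical sample.

\end{document}
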